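# Optimal Dividends and Reinsurance for Collaborating Business Lines in the Cramér–Lundberg Model: A Distribution-Free Formula for Small Safety Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an insurer whose business lines share capital at no cost and which maximizes expected discounted dividends until ruin. Dividend rates are unrestricted, and every measurable per-event reinsurance treaty is available at an expected value premium. We work in the Cramér–Lundberg model itself, allow any dependence between simultaneous claims, and assume only finite means. We construct, by quadrature, an upper bound $U$ for the value function $V$. If the largest reinsurance loading $\eta$ is at most $1/16$ and $\kappa\le\eta$ is the insurer's average loading, then
$$V\ge \exp\left(-C\sqrt\eta\,\frac{\log\kappa}{\log\eta}\right)U$$
at every reserve level, where $C$ is an absolute constant. A barrier strategy achieves this bound, and the order $\sqrt\eta$ is sharp for $U$. We deduce that, under the usual large-portfolio scaling, the value function converges to the known diffusion formula if and only if the claim tail is $o(t^{-2})$. For tails asymptotic to $c/t^2$, we identify a different explicit limit.

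**Keywords:** optimal dividends, Cramér–Lundberg model, truncated excess-of-loss reinsurance, collaborating lines, diffusion approximation, limited liability.

## 1 Introduction

Since de Finetti (1957), an insurer has often been valued by the discounted dividends that it can pay before ruin. When the insurer also controls its reinsurance, the literature divides into two parts.

The first part keeps the Cramér–Lundberg (CL) model. Azcue and Muler (2005) characterize the value function as the smallest viscosity solution of a Hamilton–Jacobi–Bellman (HJB) equation and show that a band strategy is optimal. Masoumifard and Zokaei (2020) treat several dependent lines. For general claim distributions, these results give no formula, and the value function is computed numerically.

The second part replaces the claims by a Brownian motion and obtains explicit solutions. This is done by Højgaard and Taksar (1999) for proportional reinsurance and by Asmussen et al. (2000) for excess-of-loss reinsurance. Boonen and Dela Vega (2025) solve the problem for two collaborating lines. They show that pure excess-of-loss reinsurance is optimal among all per-claim treaties. They point out that this conclusion depends on the diffusion approximation, and they propose the CL model and dependent lines as further problems.

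The closest work connecting the two parts is asymptotic. Bäuerle (2004) proves convergence of the value functions for bounded dividend rates and proportional reinsurance. Cohen and Young (2021) obtain the rate $n^{-1/2}$ for unrestricted dividends, without reinsurance and under exponential moment conditions. Azcue et al. (2022) study reinsurance under a drawdown criterion, also for light tails. These results keep the shape of the claim distribution fixed, and their constants depend on it.

We ask whether a formula as explicit as the diffusion solution describes the CL problem for all claim distributions at once. Our contributions are as follows.

1. We give such a formula. It is always an upper bound. For reinsurance loadings of at most $1/16$, its relative error is bounded in terms of the loadings alone (Theorem 4.1). The bound is uniform in the claim distribution, the claim frequency, the number of lines, their dependence, the discount rate, and the initial reserve. When $\kappa\ge\eta^2$, for example, the error is $O(\sqrt\eta)$, and this order is attained (Theorem 4.2).

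2. We determine exactly when the diffusion formula is the large-portfolio limit. The condition is that the claim tail be $o(t^{-2})$, which is weaker than finite variance. Under this condition, excess-of-loss reinsurance is optimal up to a vanishing absolute error (Theorem 5.1).

3. We describe the value at zero reserve, where the diffusion formula vanishes. In particular, for independent lines with unbounded claims whose mean excess grows at most linearly, the best combination of proportional and excess-of-loss reinsurance earns a vanishing fraction of the optimal value there (Theorem 5.2).

The formula differs from the diffusion solution by accounting for limited liability: shareholders may prefer to leave the largest claims uninsured. In one-period models this idea goes back to Huberman et al. (1983), and truncated stop-loss treaties appear in Gajek and Zagrodny (2004) and Kaluszka (2005). The reduction to a quadrature follows the diffusion literature, and the comparison with sub- and supersolutions follows Cohen and Young (2021). The main new step turns the construction of a subsolution into a covering problem on an interval, whose cost can be bounded without moment conditions beyond the mean.

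Section 2 sets up the model, and Section 3 introduces the limited-liability term. Sections 4 and 5 state the results, and Section 6 gives examples. The proofs are in Section 7, and Section 8 concludes. Appendix A proves the verification theorem.

## 2 Model

The insurer has $m\ge1$ lines. A loss event produces a claim vector $y\in\mathcal Y:=\mathbb R_+^m\setminus\{0\}$, whose total is $|y|:=\sum_i y_i$. Events arrive according to a Poisson random measure $\mathcal N(dt,dy)$ with intensity $dt\,\nu(dy)$. We assume only that
$$0<\lambda:=\nu(\mathcal Y)<\infty,\qquad M:=\int|y|\,\nu(dy)<\infty .$$
The lines are *independent* if $\nu$ is carried by the coordinate axes. In that case, Line $i$ has claim intensity $\lambda_i$ and generic claim $Y_i>0$.

The insurer and the reinsurer use the expected value principle, with loadings $\kappa_i$ and $\eta_i$ for Line $i$, where $0<\kappa_i\le\eta_i$. We number the lines so that $\eta_1\ge\dots\ge\eta_m$, and write
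$$\eta:=\eta_1,\quad \kappa:=\frac1M\sum_i\kappa_i\int y_i\,\nu(dy),\quad \ell(y):=\sum_i\eta_iy_i,\quad K:=\int\ell\,d\nu,\quad c_0:=K-\kappa M\ge0 .$$
Reinsurance is *cheap* if $c_0=0$. The insurer makes three decisions.

1. *Reinsurance.* A treaty is a Borel map $h$ with $0\le h(y)\le y$ componentwise, where $h(y)$ is the retained claim vector. For independent lines, this is an arbitrary per-claim treaty for each line. The net premium rate is
$$p(h):=\int\big(|h(y)|+\ell(h(y))\big)\,\nu(dy)-c_0 .$$
2. *Dividend payout.* Dividend rates are unrestricted. The dividends of Line $i$ have weight $a_i>0$.
3. *Capital injection.* Capital can be moved between lines at no cost, including immediately after a claim.

Free transfers postpone the first ruin of a line until the aggregate reserve is negative. They also allow all dividends to be paid by the line with the largest weight. The value of the multi-line problem is therefore $(\max_i a_i)\,V(x_1+\dots+x_m)$, where $V$ is the value of the following aggregate problem.

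**Definition 2.1.** An admissible strategy consists of a predictable treaty process $(h_t)$ and an adapted, nondecreasing, right-continuous dividend process $D$ with $D(0-)=0$. The reserve is
$$X(t)=x+\int_0^tp(h_s)\,ds-\int_0^t\!\!\int|h_s(y)|\,\mathcal N(ds,dy)-D(t),$$
and we require $X(t)\ge0$ whenever $\Delta D(t)>0$.

With $\tau:=\inf\{t\ge0:X(t)<0\}$ and a discount rate $\delta>0$, the value function is
$$V(x):=\sup\mathbb E\int_{[0,\tau]}e^{-\delta t}\,dD(t),\qquad x\ge0 .$$
We write $V^{\mathcal H}$ for the value when treaties are restricted to a class $\mathcal H$.

## 3 The Gain from Limited Liability

Functions of the reserve are extended by zero to $(-\infty,0)$. The generator under a treaty $h$ is
$$\mathcal L^hv(x):=p(h)v'(x)+\int\big[v(x-|h(y)|)-v(x)\big]\nu(dy)-\delta v(x).$$
If $v,v'>0$ and $\rho:=v/v'$, then
$$\frac{\mathcal L^hv(x)}{v'(x)}=\int\Gamma_x(h(y))\,\nu(dy)-c_0-\delta\rho(x),\qquad \Gamma_x(h):=\ell(h)+|h|-\rho(x)\Big[1-\frac{v(x-|h|)}{v(x)}\Big].\tag{3.1}$$

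Two regimes motivate our definitions. For a small retention, $\Gamma_x(h)$ is close to $\ell(h)-|h|^2/(2T)$, where $T=-v'/v''$ is the risk tolerance. For a retention that causes ruin, $\Gamma_x(h)=\ell(h)+|h|-\rho(x)$, which is largest at $h=y$. The diffusion approximation sees only the first regime.

For $0<T<\infty$, define
$$k(y,T):=\max_{0\le h\le y}\Big\{\ell(h)-\frac{|h|^2}{2T}\Big\},$$
and put $k(y,0):=0$ and $k(y,\infty):=\ell(y)$. The first-order conditions show that a maximizer is the *excess-of-loss treaty*
$$h^T_i(y):=y_i\wedge\Big(\eta_iT-\sum_{j<i}y_j\Big)^+,\qquad\text{which satisfies } 0<|h^T(y)|\le\eta T .\tag{3.2}$$
For independent lines, this is pure excess-of-loss reinsurance with retention levels $\eta_iT$. The function $k(y,\cdot)$ is continuous and strictly increasing on $[0,\infty]$. It is also concave, because the maximand is jointly concave in $(h,T)$.

Choosing the better regime for each event gives
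$$H(T,r):=\int\max\big\{k(y,T),\ \ell(y)+|y|-r\big\}\,\nu(dy).\tag{3.3}$$
This function is continuous, nondecreasing in $T\in[0,\infty]$, and nonincreasing in $r\ge0$. With $\Pi(r):=\int(|y|-r)^+\nu(dy)$, we have $H(\infty,r)=K+\Pi(r)$. Hence there are unique levels $0<r_0\le r_1$ such that
$$H(0,r_0)=\delta r_0+c_0,\qquad \kappa M+\Pi(r_1)=\delta r_1 .\tag{3.4}$$
With $\inf\emptyset=\infty$, define
$$T(r):=\inf\{T\ge0:\ H(T,r)\ge\delta r+c_0\}.\tag{3.5}$$
Then $T(\cdot)$ is nondecreasing. It is zero on $(0,r_0]$, finite and positive on $(r_0,r_1)$, and infinite on $(r_1,\infty)$. By continuity of $H$,
$$H(T(r),r)\le\delta r+c_0\quad(r\ge r_0),\qquad H(T(r),r)\ge\delta r+c_0\quad(r\le r_1).\tag{3.6}$$

We will use the following verification theorem.

**Theorem 3.1 (Verification theorem).**

(i) *Let $u\in C^1[0,\infty)$ satisfy $u\ge0$, $u'\ge1$, and $\mathcal L^hu\le0$ for all treaties. Then $V\le u$.*

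(ii) *Let $u$ be as in (i). Let $v\in C^1[0,B]$ satisfy $v\ge0$, $v'\ge1$, $v(B)\ge u(B)$, and $\mathcal L^hv\le0$ on $[0,B]$ for all $h\in\mathcal H$. Then $V^{\mathcal H}\le v$ on $[0,B]$.*

(iii) *Let $B\ge0$ and let $\rho:[0,B]\to(0,\infty)$ be nondecreasing. Put*
$$v(x)=\rho(B)\exp\Big(-\int_x^B\frac{dz}{\rho(z)}\Big)\quad(0\le x\le B),\qquad v(x)=\rho(B)+x-B\quad(x>B),$$
*and take $v/\rho$ as the version of $v'$ on $[0,B]$. Suppose that a Borel family of treaties $(h_x)$ satisfies $\mathcal L^{h_x}v(x)\ge0$ for all $x\in[0,B]$. Then this feedback treaty, together with the dividend barrier $B$, has payoff at least $v$.*

## 4 A Formula for the Value Function

Put
$$\gamma(r):=\frac{T(r)}{T(r)+r},\qquad \xi(r):=\int_0^r\gamma(s)\,ds,$$
where $\gamma=1$ if $T=\infty$. The map $\xi$ is an increasing homeomorphism from $[r_0,\infty)$ onto $[0,\infty)$. Define $U$ by
$$U(\xi(r)):=r\exp\Big(\int_r^\infty\frac{ds}{T(s)+s}\Big).\tag{4.1}$$
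Both sides are constant for $r\le r_0$, so (4.1) holds for every $r>0$. Evaluating $U$ requires only the monotone scalar equation in (3.5) and two integrations.

**Theorem 4.1.** *For all parameters as in Section 2, we have $V\le U$. There is an absolute constant $C$ such that, if $\eta\le1/16$, then*
$$\exp\Big(-C\sqrt\eta\ \frac{\log\kappa}{\log\eta}\Big)\,U(x)\ \le\ V(x)\ \le\ U(x)\qquad\text{for all }x\ge0 .\tag{4.2}$$
*The lower bound is achieved by a barrier strategy with a feedback treaty. For independent lines, this treaty is of truncated excess-of-loss form: Line $i$ retains $y\wedge\pi_i(x)$ of a claim $y\le\bar y_i(x)$ and retains larger claims in full.*

In particular, if $\kappa\ge\eta^2$, then $1-2C\sqrt\eta\le V/U\le1$. Thus one barrier is nearly optimal, however many bands the optimal strategy has. We have not optimized $C$. For a given model, Lemma 7.1 below provides computable lower bounds.

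**Theorem 4.2.** *Consider one line with unit claims and unit intensity. Let $\eta\le1/64$, $\kappa=\eta/2$, and $\delta=\eta^3/200$. Then*
$$V(0)\le\frac{U(0)}{1+\sqrt\eta/40}.$$
*Hence $\sqrt\eta$ cannot be replaced by $o(\sqrt\eta)$ in (4.2).*

**Remark 4.3.** Under a truncated treaty, the ceded amount is not monotone in the claim. Such treaties belong to the general classes in Azcue and Muler (2005) and in Remark 3.3 of Boonen and Dela Vega (2025). If they are forbidden, $U$ remains an upper bound, but the lower bound can fail, as Theorem 5.2(iii) shows.

## 5 Large Portfolios

Fix a model as in Section 2, with loadings of any size. In the $n$th model, the event intensity is multiplied by $n$, while the claims and all loadings are divided by $\sqrt n$. Its quantities carry a subscript $n$. The constants $K$, $\kappa M$, and $c_0$ do not change. Theorem 4.1 gives
$$\sup_{x\ge0}\Big|\frac{V_n(x)}{U_n(x)}-1\Big|=O(n^{-1/4}).\tag{5.1}$$

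Let $k(T):=\int k(y,T)\,\nu(dy)$. This is a concave increasing bijection from $[0,\infty]$ onto $[0,K]$, and
$$k'(0+)=\frac12\int\max_{i:\,y_i>0}\eta_i^2\ \nu(dy)\in(0,\infty).$$
We set $k^{-1}=0$ on $(-\infty,0]$ and $k^{-1}=\infty$ on $[K,\infty)$. For $c\ge0$, let $g_c$ be given by (4.1) with $T$ replaced by
$$T^c(r):=k^{-1}(\delta r+c_0-c/r),$$
and let $\xi^c$ be the corresponding function $\xi$.

Write $g:=g_0$, $\bar r:=\kappa M/\delta$, and $\bar b:=\xi^0(\bar r)$. Since $T^0(r)\ge\delta r/k'(0+)$, the function $g$ extends continuously to zero with $g(0)=0$. On $(0,\bar b)$ it is twice continuously differentiable, with $-g'/g''=T^0(g/g')$. It therefore solves the HJB equation of the diffusion model,
$$\sup_h\Big\{\Big(\int\ell(h)\,d\nu-c_0\Big)g'+\frac12\Big(\int|h|^2d\nu\Big)g''\Big\}=\delta g ,\tag{5.2}$$
and it has slope one above $\bar b$. We call $g$ the *diffusion formula*.

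For two independent lines with unit intensities and cheap reinsurance, the substitution $\delta s=k(z/\kappa_1)$ turns $\xi^0$ into the function $G$ of Boonen and Dela Vega (2025). Up to the dividend weight, $g$ is then the value function in their Theorems 5.1 and 5.2.

Let $\bar\nu(t):=\nu(|y|>t)$. Let $V_n^{\rm XL}$ be the value when only the excess-of-loss treaties (3.2) are allowed.

**Theorem 5.1.**

(i) *If $t^2\bar\nu(t)\to c\in[0,\infty)$, then $V_n\to g_c$ uniformly on $[0,\infty)$.*

(ii) *If $\limsup_{t\to\infty}t^2\bar\nu(t)>0$, then $\limsup_nV_n(x)>g(x)$ for every $x\ge0$.*

(iii) *If $t^2\bar\nu(t)\to0$, then also $V_n^{\rm XL}\to g$ uniformly on $[0,\infty)$.*

*In particular, $V_n$ converges to the diffusion formula if and only if $\bar\nu(t)=o(t^{-2})$.*

Since $g(0)=0$, the uniform error of the diffusion formula is at least $V_n(0)$. This quantity is governed by $r_n:=r_{0,n}$, the solution of
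$$\int\big(\ell(y)+\sqrt n\,|y|-nr\big)^+\nu(dy)=\delta r+c_0 .\tag{5.3}$$
At $r=t/\sqrt n$, the left-hand side is at least $\sqrt n\,\Pi(t)$. Consequently,
$$\liminf_n\sqrt n\,r_n>0,\qquad\text{and}\qquad \sqrt n\,r_n\to\infty\ \text{ if the claims are unbounded.}\tag{5.4}$$

**Theorem 5.2.**

(i) *If $c_0=0$ and $t^2\bar\nu(t)\to0$, then $r_n\to0$ and $V_n(0)=r_n^{\gamma_*+o(1)}$, where $\gamma_*:=\delta/(\delta+k'(0+))$.*

(ii) *If $c_0>0$ and $\int|y|^{2+\varepsilon}\nu(dy)<\infty$ for some $\varepsilon>0$, then $V_n(0)\sim g'(0)\,r_n$.*

(iii) *Suppose that the lines are independent and that at least one has unbounded claims. Suppose also that, for some $A$ and all $i$, we have $\mathbb E[Y_i\mid Y_i>t]\le A(1+t)$ whenever $t\ge0$ and $\mathbb P(Y_i>t)>0$. Let $V_n^{\rm P}$ be the value when Line $i$ may use only the treaties $\theta_iy\wedge\pi_i$, with $\theta_i\in(0,1]$ and $\pi_i\in[0,\infty]$. Then $V_n^{\rm P}(0)/V_n(0)\to0$.*

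Under the assumptions of (i), the rate $n^{-1/2}$ that holds without reinsurance is never attained. Under those of (ii), it fails for every unbounded claim distribution.

## 6 Examples

For one line, solving (5.3) gives the following orders of $r_n$.

| Claim distribution | Cheap reinsurance | $c_0>0$ |
|---|---|---|
| Bounded | $n^{-1/2}$ | $n^{-1/2}$ |
| Exponential | $n^{-1/2}\log n$ | $n^{-1/2}\log n$ |
| Pareto, index $a>2$ | $n^{1/a-1/2}$ | $n^{-(a-2)/(2a-2)}$ |

The numerical examples of Boonen and Dela Vega (2025) use cheap reinsurance, unit intensities, loadings $4$ and $2$, and $\delta=1/2$, with uniform or exponential claims. Here $\gamma_*=1/21$, which is the exponent that they find for $g$ near zero. Theorem 5.2(i) gives $V_n(0)=n^{-1/42+o(1)}$. Their formula is thus the correct limit, but the uniform error decays no faster than this.

Infinite-variance claims can behave in three ways.

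- If $\bar\nu(t)\sim1/(t^2\log t)$, the diffusion formula is still the limit.
- If $\bar\nu(t)\sim c/t^2$ with $c>0$, the limit is $g_c$, and $g_c(0)>0$.
- For Pareto claims with index $a\in(1,2)$, we have $U_n(0)\ge r_n\asymp n^{1/a-1/2}$, so $V_n(0)\to\infty$.

## 7 Proof of Main Results

### 7.1 Proof of Theorem 4.1

In this subsection, $C$ denotes an absolute constant that may change from line to line.

#### Establishing the upper bound

Let $R:[0,\infty)\to[r_0,\infty)$ be the inverse of $\xi$. The logarithm of (4.1) has derivative $\gamma(r)/r$ almost everywhere. Changing variables, we find that $U\in C^1[0,\infty)$ and
$$\frac{U(x)}{U'(x)}=R(x),\qquad U'(x)=\exp\Big(\int_x^\infty\frac{dz}{T(R(z))}\Big),\qquad U(0)=r_1\exp\Big(-\int_0^{r_1}\frac{\gamma(s)}s\,ds\Big).\tag{7.1}$$
Thus $U$ is concave, $U'\ge1$, and $U'=1$ on $[\xi(r_1),\infty)$. In particular,
$$U(0)\ge r_0,\qquad U(x)\le U(0)(1+x/r_0).\tag{7.2}$$

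Fix $x\ge0$, and put $r=R(x)$ and $T=T(r)$. Since $T\circ R$ is nondecreasing, $U'(x-w)\ge U'(x)(1+w/T)$ for $0<w\le x$. Now apply (3.1) with $v=U$, and let $0\le h\le y$.

- If $h=0$, then $\Gamma_x(h)=0\le k(y,T)$.
- If $0<|h|\le x$, integrating the last inequality gives $\Gamma_x(h)\le\ell(h)-|h|^2/(2T)\le k(y,T)$.
- If $|h|>x$, then $\Gamma_x(h)=\ell(h)+|h|-r\le\ell(y)+|y|-r$.

Hence $\int\Gamma_x(h(y))\,\nu(dy)\le H(T(r),r)\le\delta r+c_0$ for every treaty, by (3.6). Theorem 3.1(i) gives $V\le U$.

#### Reducing the lower bound to a covering problem

If $r_0=r_1$, then $U(x)=x+r_0$. Use the treaty that retains an event in full when $\ell(y)+|y|>r_0$ and cedes it otherwise. By (3.4) and Theorem 3.1(iii) with $B=0$ and $\rho(0)=r_0$, we get $V=U$.

From now on, assume $r_0<r_1$ and $\eta\le1/16$. Put
$$\alpha(r):=1-\gamma(r)=\frac r{T(r)+r}.$$
The function $U$ uses an amount $\gamma(r)\,dr$ of reserve to raise the ratio $U/U'$ by $dr$. We construct a subsolution by using a larger amount $f(r)\,dr$.

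Let $f:(0,r_1]\to[0,\infty)$ be bounded and Borel, with $f\ge\gamma$ and $f=0$ near zero. We say that $f$ *covers* a level $r\in(r_0,r_1]$ if one of the following holds:

(I) $\alpha(r)\ge2\eta$, and $f\ge(1+8\eta)\gamma(r)$ on $[\,r-\eta(T(r)+r),\ r)$.

(II) For some $u\in[2\sqrt\eta,1/2]$, we have $f\ge1+4\eta/u^2$ on $[(1-u)r,\ r)$.

Both conditions are preserved when $f$ is increased.

**Lemma 7.1.** *Suppose that $f$ covers every level in $(r_0,r_1]$, with a Borel choice of the alternative and of $u$. Then a strategy of the form described in Theorem 4.1 has payoff at least $e^{-\mathcal E}U$, where*
$$\mathcal E:=\int_0^{r_1}\frac{f(s)-\gamma(s)}s\,ds .$$

*Proof.* Put $B:=\int_0^{r_1}f$ and
$$\rho(x):=\min\Big\{r:\int_0^rf\ge x\Big\}\quad(0<x\le B),\qquad\rho(0):=\rho(0+).$$
Since $f$ vanishes near zero and is positive on $(r_0,r_1]$, we have $0<\rho(0)\le r_0$ and $\rho(B)=r_1$. Let $v$ be as in Theorem 3.1(iii).

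By (7.1), $v(0)=r_1\exp(-\int_0^{r_1}f(s)\,ds/s)=e^{-\mathcal E}U(0)$. Since $f\ge\gamma$, we have $v/v'\le R$ on $[0,\infty)$. Thus $v/U$ is nondecreasing, and $v\ge e^{-\mathcal E}U$.

Fix $x\in[0,B]$ and put $r=\rho(x)$. By (3.1), (3.6), and Theorem 3.1(iii), it suffices to find a treaty with
$$\Gamma_x(h(y))\ge\max\{k(y,T(r)),\ \ell(y)+|y|-r\}\qquad\text{for all }y.\tag{7.3}$$
Since $v\ge0$, full retention always gives $\Gamma_x(y)\ge\ell(y)+|y|-r$. Also $\Gamma_x(0)=0$. This settles the case $r\le r_0$.

Let $r>r_0$, so that $x=\int_0^rf$. Suppose that $\beta,d>0$ satisfy
$$\beta d\le r/2,\qquad f\ge1/\beta\ \text{ on }[r-\beta d,r).\tag{7.4}$$
Then $x\ge d$, and $\rho(x-w)\ge r-\beta w$ for $0\le w<d$. Therefore, for $0\le z\le d$,
$$\frac{v(x-z)}{v(x)}\ge\varphi(z/r),\qquad \varphi(t):=(1-\beta t)^{1/\beta},\qquad\varphi''(t)=(1-\beta)(1-\beta t)^{1/\beta-2}.$$
Since $\varphi(0)=1$ and $\varphi'(0)=-1$, Taylor's formula gives
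$$\Gamma_x(h)\ge\ell(h)+\frac{|h|^2}{2r}\min_{[0,d/r]}\varphi''\qquad\text{whenever }|h|\le d.\tag{7.5}$$

*Case (I).* Here $T=T(r)$ is finite and positive. Put
$$q=r/T,\qquad\epsilon=\eta/\alpha(r)\le1/2,\qquad\beta=1+(1-\epsilon)^2q,\qquad d=\eta T .$$
Then $\beta d\le\eta(T+r)=\epsilon r$. Using $\gamma(r)=1/(1+q)$ and $\beta\ge(1+q)/4$, we obtain
$$\frac1\beta-\gamma(r)\le\frac{2\epsilon q}{\beta(1+q)}=\frac{2\eta}\beta\le8\eta\gamma(r).$$
So (7.4) holds. On $[0,d/r]$ we have $\varphi''\ge-(\beta-1)(1-\epsilon)^{-2}=-q$. By (3.2) and (7.5), $\Gamma_x(h^T(y))\ge k(y,T)$. We obtain (7.3) by retaining $y$ when $\ell(y)+|y|-r>k(y,T)$, and $h^T(y)$ otherwise.

*Case (II).* Put $\beta=1-2\eta/u^2\in[1/2,1)$ and $d=ur$. Then $1/\beta\le1+4\eta/u^2$, so (7.4) holds. Moreover, $\varphi''\ge2\eta/u^2$ on $[0,d/r]$.

- For $|y|\le d$, retain $y$. This gives $\Gamma_x\ge\ell(y)$.
- For $d<|y|\le r$, retain $(d/|y|)\,y$. This gives $\Gamma_x\ge\eta r\ge\ell(y)$.
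- For $|y|>r$, retain $y$.

Since $k(y,\cdot)\le\ell(y)$, (7.3) follows.

For independent lines, all of these treaties are of truncated excess-of-loss form. In Case (I), this is because $\ell(y)+|y|-k(y,T)$ increases along each axis. ∎

#### Covering a dyadic block

Put $s_j:=2^{j-J}r_1$ for $j=-1,\dots,J$, where $J\ge1$ is chosen so that $s_0\le r_0<s_1$. Write $\alpha_j=\alpha(s_j)$, $\gamma_j=\gamma(s_j)$, and $I_j=(s_j,s_{j+1}]$. Since $T$ is nondecreasing,
$$\alpha(s)/s\ \text{ is nonincreasing},\qquad s\gamma(s)\ \text{ is nondecreasing}.\tag{7.6}$$
In particular, $\alpha_{j+1}\le4\alpha_{j-1}$.

A *correction* for $I_j$ is a bounded Borel function $e\ge0$, supported in $[s_{j-1},s_{j+1}]$, such that $\gamma+e$ covers all levels of $I_j$ above $r_0$. Its *cost* is $\int e(s)\,ds/s$.

**Lemma 7.2.** *Let $0\le j<J$. For each of the following bounds, there is a correction for $I_j$ whose cost does not exceed it:*

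(a) *$C\eta\min\{\gamma_{j+1},\alpha_{j-1}\}/\alpha_{j+1}$, provided that $\alpha_{j+1}\ge4\eta$;*

(b) *$C(\eta+\alpha_{j-1})$;*

(c) *$C\sqrt\eta$.*

*Proof.* We begin with a construction that depends on a parameter $\vartheta\ge4\eta$. Put
$$I_j^\vartheta:=\{r\in I_j:\ T(r)+r\le s_{j+1}/\vartheta\},\qquad\Delta:=\eta s_{j+1}/\vartheta\le s_j/2 .$$
The set $I_j^\vartheta$ is a possibly empty initial segment of $I_j$. For $r$ in this set, $\alpha(r)\ge\vartheta/2\ge2\eta$, and the interval in (I) has length at most $\Delta$. On $[s_{j-1},s_{j+1}]$, define
$$s^+:=(s+\Delta)\wedge s_{j+1},\qquad e^\vartheta(s):=(1+8\eta)\frac{T(s^+)}{T(s^+)+s}-\gamma(s)\ge0 .$$
If $r\in I_j^\vartheta$ and $r-\Delta\le s<r$, then $T(s^+)/(T(s^+)+s)\ge\gamma(r)$. Hence $\gamma+e^\vartheta$ covers the levels of $I_j^\vartheta$ above $r_0$, through (I).

To estimate the cost, let $\psi(s):=T(s)/(T(s)+s_j)$, which is nondecreasing. Since $s_j/2\le s\le2s_j$,
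$$\frac{T(s^+)}{T(s^+)+s}-\frac{T(s)}{T(s)+s}\le2\big[\psi(s^+)-\psi(s)\big],\qquad\frac{T(s^+)}{T(s^+)+s}\le4\gamma_{j+1}.$$
Furthermore,
$$\int_{s_{j-1}}^{s_{j+1}}\big[\psi(s^+)-\psi(s)\big]ds\le\Delta\big[\psi(s_{j+1})-\psi(s_{j-1})\big]\le2\Delta\min\{\gamma_{j+1},\alpha_{j-1}\},$$
because $\psi(s_{j+1})\le2\gamma_{j+1}$ and $1-\psi(s_{j-1})\le2\alpha_{j-1}$. The cost of $e^\vartheta$ is therefore at most
$$C\eta\gamma_{j+1}+C\frac\eta\vartheta\min\{\gamma_{j+1},\alpha_{j-1}\}.\tag{7.7}$$

(a) Take $\vartheta=\alpha_{j+1}$, so that $I_j^\vartheta=I_j$. The first term of (7.7) is absorbed by the second, since $\alpha_{j+1}\le\min\{1,4\alpha_{j-1}\}$.

(b) Take $e=\alpha+16\eta$ on $[s_{j-1},s_{j+1}]$. Then (II) holds with $u=1/2$ at every level of $I_j$. By (7.6), the cost is at most $3\alpha_{j-1}+16\eta\log4$.

(c) Take $\vartheta=\sqrt\eta\ge4\eta$. By (7.7), $e^\vartheta$ costs at most $C\sqrt\eta$. If $I_j^\vartheta\ne I_j$, let $t:=\inf(I_j\setminus I_j^\vartheta)$. Then $\alpha<\sqrt\eta$ on $(t,s_{j+1}]$.

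For $r\in[t,s_{j+1}]\subset[t,2t]$, choose $u=\max\{1-t/r,\,2\sqrt\eta\}\le1/2$. The interval in (II) is contained in $[(1-2\sqrt\eta)t,r)$, and $4\eta/u^2\le1$. For $t<s<r$, we also have $u\ge(s-t)/(2t)$. Hence (II) holds at all these levels once we add to $e^\vartheta$ the function
$$2\cdot\mathbf 1_{[(1-2\sqrt\eta)t,\,t]}(s)+\Big(\sqrt\eta+\min\Big\{1,\frac{16\eta t^2}{(s-t)^2}\Big\}\Big)\mathbf 1_{(t,\,s_{j+1}]}(s).$$
Its cost is at most $8\sqrt\eta+\sqrt\eta+8\sqrt\eta$. ∎

#### Bounding the effective number of blocks

The number $J$ can be arbitrarily large. The next lemma bounds the number of blocks when each is weighted by $\gamma$.

**Lemma 7.3.** *We have*
$$\int_0^{r_1}\frac{\gamma(s)}s\,ds\le\log2+2\log\Big(1+\frac1\kappa\Big).$$
*Consequently, $N:=\sum_{j=1}^J\gamma_j\le C\log(1/\kappa)$.*

*Proof.* Put
$$Z(r):=\kappa M+\Pi(r),\qquad S(r):=\frac1{2r}\int(|y|\wedge r)^2\,\nu(dy).$$
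Let $r_0<r\le r_1/2$ and $T=T(r)$. Since $k(y,T)\ge\ell(y)-|y|^2/(2T)$, the integrand in (3.3) is at least
$$\ell(y)+(|y|-r)^+-\frac{(|y|\wedge r)^2}{2T}.$$
Integrating and using (3.6) gives $rS(r)/T\ge Z(r)-\delta r$. By (3.4), $\delta r\le Z(r_1)/2\le Z(r)/2$. Hence $T/r\le2S(r)/Z(r)$, and
$$\gamma(r)\le\frac{2S(r)}{Z(r)+S(r)}.$$
This inequality is trivial for $r\le r_0$.

Direct differentiation gives $(Z+S)'(r)=-S(r)/r$. Therefore $\gamma(r)/r\le-2\,(\log(Z+S))'(r)$ on $(0,r_1/2]$. The function $Z+S$ starts from $(1+\kappa)M$ and stays above $\kappa M$. The interval $[r_1/2,r_1]$ contributes at most $\log2$. This proves the first claim.

By (7.6), $\int_{I_j}\gamma(s)\,ds/s\ge\gamma_j/2$ for $j<J$. Since $\gamma_J\le1$ and $\kappa\le1/16$, the second claim follows. ∎

#### Summing the costs

For each $j$, let $e_j$ be the cheapest of the corrections in Lemma 7.2, and let $\mathcal E_j$ be its cost. Lemma 7.1 applies to $f=\gamma+\sum_je_j$, with $\mathcal E=\sum_j\mathcal E_j$. Put
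$$\Lambda:=\log(1/\eta),\qquad Q_j:=4\,\frac{\alpha_{j-1}+\eta}{\alpha_{j+1}+\eta}\ge1 .$$
Using (a) when $\alpha_{j+1}\ge4\eta$, and (b) otherwise, we get $\mathcal E_j\le C\eta Q_j$. Together with (c) and the convexity of the exponential on $[0,\Lambda/2]$, this gives
$$\mathcal E_j\le C\min\{\eta Q_j,\sqrt\eta\}\le C\Big(\eta+\frac{2\sqrt\eta}\Lambda\log Q_j\Big).\tag{7.8}$$

Let $\mathcal S:=\{0\le j<J:\alpha_{j+1}<1/2\}$, so that $|\mathcal S|\le2N$. For $j\notin\mathcal S$, part (a) gives $\mathcal E_j\le C\eta\gamma_{j+1}$. For such $j$, we also have
$$\log\frac{Q_j}4\ge\log\alpha_{j-1}\ge-\frac{T(s_{j-1})}{s_{j-1}}\ge-\frac{4T(s_{j+1})}{s_{j+1}}=-\frac{4\gamma_{j+1}}{\alpha_{j+1}}\ge-8\gamma_{j+1}.$$
The sum over all $j$ telescopes, so that
$$\sum_{j=0}^{J-1}\log\frac{Q_j}4\le2\log\frac{1+\eta}\eta\le3\Lambda .$$
It follows that $\sum_{j\in\mathcal S}\log Q_j\le3\Lambda+8N+2N\log4$.

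We now use (7.8) on $\mathcal S$ and the bound $C\eta\gamma_{j+1}$ off $\mathcal S$. Since $\eta\Lambda\le\sqrt\eta$,
$$\mathcal E\le C\eta N+C\sqrt\eta\Big(1+\frac N\Lambda\Big)\le C\sqrt\eta\Big(1+\frac N\Lambda\Big)\le C\sqrt\eta\,\frac{\log\kappa}{\log\eta}.$$
The last step uses Lemma 7.3 and $\kappa\le\eta$. This proves Theorem 4.1. ∎

### 7.2 Proof of Theorem 4.2

Here $c_0=\eta/2$, $r_0=(1+\eta/2)/(1+\delta)\ge1$, and $r_1\ge\eta/(2\delta)$. By (7.1) and Lemma 7.3, $U(0)\ge\eta^3/(36\delta)\ge5$. By (7.2), $U(1/4)\le\frac54U(0)$.

Define $w$ on $[0,1/4]$ by
$$w(0)=1,\qquad w'(x)=\frac1{1+\eta/2}+\frac14\min\{x,\sqrt\eta\}.$$
Then $w'\ge1/2$ and $w\le2$. A treaty is a number $h\in[0,1]$, and $p(h)=(1+\eta)h-\eta/2$. If $h\le x$, then
$$\mathcal L^hw(x)\le\Big(\eta h-\frac\eta2\Big)w'(x)+\int_0^x\big(w'(x)-w'(z)\big)dz\le-\frac\eta8+\int_0^xzw''(z)\,dz\le0 .$$
If $h>x$, then
$$\mathcal L^hw(x)\le\Big(1+\frac\eta2\Big)w'(x)-w(x)\le\Big(1+\frac\eta2\Big)\frac x4-\frac x2\le0 .$$

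The function $v=U(1/4)\,w/w(1/4)$ has $v'\ge1$. Theorem 3.1(ii) therefore gives $V(0)\le\frac54U(0)/w(1/4)$. Finally, for $\eta\le1/64$,
$$w(1/4)\ge\frac54+\frac{\sqrt\eta}{16}-\frac\eta4\ge\frac54\Big(1+\frac{\sqrt\eta}{40}\Big).\qquad∎$$

### 7.3 Proof of Theorem 5.1

In terms of the unscaled model,
$$H_n(T,r)=\int\max\{k(y,T),\ \ell(y)+\sqrt n\,|y|-nr\}\,\nu(dy),\qquad\Pi_n(r)=\sqrt n\,\Pi(\sqrt n\,r).$$
Since $0\le k(y,T)\le\ell(y)$, we have $k(T)+\Pi_n(r)\le H_n(T,r)\le k(T)+H_n(0,r)$. Hence
$$k^{-1}\big(\delta r+c_0-H_n(0,r)\big)\le T_n(r)\le k^{-1}\big(\delta r+c_0-\Pi_n(r)\big).\tag{7.9}$$
With $\omega_n=1+\eta/\sqrt n$, we also have
$$\Pi_n(r)\le H_n(0,r)\le\omega_n\Pi_n(r/\omega_n).\tag{7.10}$$
By (5.1), it suffices to prove (i) and (ii) for $U_n$.

*Part (i).* The assumption gives $t\,\Pi(t)\to c$. Thus $\Pi_n(r)$ and $H_n(0,r)$ both tend to $c/r$. By (7.9), $T_n(r)\to T^c(r)$ in $[0,\infty]$ for each $r>0$. By (3.4), the levels $r_{1,n}$ are bounded. Dominated convergence gives
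$$\xi_n(r)\to\xi^c(r),\qquad U_n(\xi_n(r))\to g_c(\xi^c(r))\qquad(r>0).$$
The functions $U_n$ are increasing and $g_c$ is continuous, so $U_n\to g_c$ on $(0,\infty)$.

If $c=0$, convergence at zero follows from monotonicity and $g(0)=0$. If $c>0$, choose $r$ with $c/r>\delta r+c_0$. Then $\xi_n(r)=\xi^c(r)=0$ for large $n$, which again gives convergence at zero.

Monotonicity makes the convergence uniform on compact intervals. All the functions have slope one beyond a common level, so it is uniform on $[0,\infty)$.

*Part (ii).* Choose $c>0$ and $t_j\to\infty$ with $t_j^2\bar\nu(t_j)\ge8c$. Given $r>0$, let $n=\lfloor t_j^2/(4r^2)\rfloor$. For large $j$,
$$\Pi_n(r)\ge nr\,\bar\nu(2r\sqrt n)\ge c/r .\tag{7.11}$$
If $r$ is small enough that $c/r>\delta r+c_0$, then $U_n(0)\ge r_{0,n}\ge r$ along this subsequence. This proves the claim at $x=0$.

For $x>0$, apply (7.11) at $2\bar r$, and put $\epsilon=\min\{c/(2\bar r),\delta\bar r\}$. Along the resulting subsequence, (7.9) gives
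$$T_n(s)\le\widetilde T(s):=k^{-1}(\delta s+c_0-\epsilon)\qquad\text{for all }s>0,$$
since $\widetilde T(s)=\infty$ for $s\ge2\bar r$. We have $\widetilde T\le T^0$, with strict inequality on $(0,\bar r)$. The associated function $\widetilde\xi$ therefore satisfies $\widetilde\xi(r)<\xi^0(r)$ for all $r>0$.

Write $x=\xi^0(r)$. Using $U_n'\ge1$ and (4.1), we obtain
$$U_n(x)\ge U_n(\xi_n(r))+x-\xi_n(r)\ge g(x)+\xi^0(r)-\widetilde\xi(r).$$
The excess over $g(x)$ is positive and does not depend on $n$.

*Part (iii).* Fix $\epsilon>0$ and $x\in[\epsilon,\bar b-\epsilon]$. In the $n$th model, use the dividend barrier $\bar b-\epsilon$. Until the reserve falls below $\epsilon$, use at reserve $z$ the treaty (3.2) with $T=-g'(z)/g''(z)$. For large $n$, its net premium is bounded away from zero.

The retained claims are uniformly $O(n^{-1/2})$, and their intensity is $n\lambda$. Taylor's formula and (5.2) therefore give $\mathcal L_n^hg\to0$ uniformly on $[\epsilon,\bar b-\epsilon]$. Identity (A.1) below, stopped when the reserve falls below $\epsilon$, yields
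$$g(x)\le g'(\bar b-\epsilon)\,V_n^{\rm XL}(x)+g(\epsilon)+o(1).$$
Letting $n\to\infty$ and then $\epsilon\downarrow0$ gives $\liminf_nV_n^{\rm XL}\ge g$ on $(0,\bar b)$.

The function $V_n^{\rm XL}(x)-x$ is nondecreasing, because any excess reserve can be paid at once. Together with $0\le V_n^{\rm XL}\le V_n$ and part (i), this gives uniform convergence. ∎

### 7.4 Proof of Theorem 5.2

By (5.1), we may replace $V_n(0)$ by $U_n(0)$. Constants in this subsection may depend on the unscaled model.

*Part (i).* Since $H_n(0,r)\to0$ for each $r>0$, we have $r_n\to0$ and $r_{1,n}\to\bar r$. For $s\ge r_n$, we have $H_n(0,s)\le\delta r_n$. So (7.9) gives
$$k^{-1}(\delta(s-r_n))\le T_n(s)\le k^{-1}(\delta s).$$
Now $k^{-1}(z)\sim z/k'(0+)$ as $z\downarrow0$. Given $\epsilon>0$, there is therefore an $L$ such that
$$\Big|\frac{T_n(s)}{T_n(s)+s}-\gamma_*\Big|\le\epsilon\qquad\text{on }[Lr_n,1/L].$$
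The rest of $[r_n,r_{1,n}]$ contributes a bounded amount to the last integral in (7.1). Hence $\log U_n(0)=(\gamma_*+o(1))\log r_n$.

*Part (ii).* By (4.1) and the analogue of (7.1) for $g$,
$$\log\frac{U_n(0)}{r_n}=\int_{r_n}^\infty\frac{ds}{T_n(s)+s},\qquad\log g'(0)=\int_0^\infty\frac{ds}{T^0(s)+s}<\infty .$$
Put $\sigma_n=n^{-\varepsilon/(4+4\varepsilon)}$. Since $\Pi(t)=O(t^{-1-\varepsilon})$, (7.10) gives $H_n(0,\sigma_n)\to0$. For large $n$, we thus have $r_n<\sigma_n$, and $T_n\ge k^{-1}(c_0/2)$ on $[\sigma_n,\infty)$. The levels $r_{1,n}$ are bounded, so the integral over $[\sigma_n,\infty)$ tends to $\log g'(0)$ by dominated convergence.

On $[r_n,\sigma_n]$, the convexity of $H_n(0,\cdot)$ gives
$$\delta s+c_0-H_n(0,s)\ge\frac{c_0(s-r_n)}{2\sigma_n}.$$
By (7.9) and the concavity of $k$, there is a constant $c_1>0$ with $T_n(s)\ge c_1(s-r_n)/\sigma_n$ on this interval. Its contribution is therefore at most $(\sigma_n/c_1)\log(1+c_1/r_n)$, which tends to zero by (5.4).

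*Part (iii).* Fix $\beta\ge\max\{1+\lambda\eta^2/(2\delta),\,(1+\eta)A\}$. Let $w(x)=(1+\sqrt n\,x)^{1/\beta}$, so that $\rho=w/w'=\beta(x+n^{-1/2})$. We apply (3.1) to $w$ in the $n$th model.

For a retained amount $z\le x$, we have $w(x-z)/w(x)=\varphi(z/\rho)$, with $\varphi$ as in Lemma 7.1. Here $\varphi''\le-(\beta-1)$, so
$$\Gamma_x\le\frac{\eta z}{\sqrt n}-\frac{(\beta-1)z^2}{2\rho}\le\frac{\eta^2\rho}{2n(\beta-1)}.$$
The total intensity is $n\lambda$, so these claims contribute at most $\delta\rho$.

For a retained amount $z>x$, we have $\Gamma_x\le(1+\eta)z-\rho$. In Line $i$, the event $\{z>x\}$ is either empty or equal to $\{Y_i>\sqrt n\,x/\theta_i\}$. If it has positive probability, the conditional mean of $z$ on it is at most $A(x+n^{-1/2})$. These claims therefore contribute at most zero. Hence $\mathcal L_n^hw\le0$ for every treaty in the class.

Fix $L>0$, and put $B=L/\sqrt n$ and $v=U_n(B)\,w/w(B)$. On $[0,B]$,
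$$v'\ge v'(B)\ge\frac{\sqrt n\,r_n}{\beta(L+1)},$$
which exceeds one for large $n$ by (5.4). Theorem 3.1(ii) and (7.2) give
$$\frac{V_n^{\rm P}(0)}{U_n(0)}\le\Big(1+\frac L{\sqrt n\,r_n}\Big)(1+L)^{-1/\beta}.$$
Let $n\to\infty$ and then $L\to\infty$. ∎

## 8 Conclusion

For small safety loadings, one quadrature describes the CL dividend and reinsurance problem, with a relative error bound that does not depend on the claim distribution or the size of the portfolio. The formula adds to the diffusion solution the value of leaving the largest claims uninsured. This extra value disappears in the large-portfolio limit exactly when the claim tail is $o(t^{-2})$.

We have not treated bounded dividend rates or costly transfers. For dependent lines, our treaties may depend on the whole claim vector of an event. It remains open whether a comparable uniform formula exists when each treaty depends only on its own line's claim, or when the ceded loss must be monotone.

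## Appendix A. Proof of Theorem 3.1

Let $\sigma\le\tau$ be a stopping time. The change-of-variables formula for processes of finite variation, with the claim jumps compensated, gives
$$\mathbb E\big[e^{-\delta(t\wedge\sigma)}v(X(t\wedge\sigma))\big]=v(x)+\mathbb E\int_0^{t\wedge\sigma}e^{-\delta s}\mathcal L^{h_s}v(X(s-))\,ds-\mathbb E\int_{[0,t\wedge\sigma]}e^{-\delta s}\,dD^v(s).\tag{A.1}$$
Here $D^v$ has continuous part $\int v'(X)\,dD^c$ and jumps $v(X(s)+\Delta D(s))-v(X(s))$. The compensated term is a martingale, since $\nu$ is finite and $X(s)\le x+(M+K)s$.

*Part (i).* Since $u'\ge1$, we have $dD^u\ge dD$. Take $\sigma=\tau$, use $\mathcal L^hu\le0$ and $u\ge0$, and let $t\to\infty$.

*Part (ii).* Let $\sigma_B:=\inf\{t:X(t)\ge B\}$. There are no upward jumps, so $X(\sigma_B)=B$ if $\sigma_B<\infty$. Apply (A.1) to $v$ up to $\sigma_B\wedge\tau$. On $\{\sigma_B<\tau\}$, the argument of part (i) bounds the conditional value of all later dividends by $e^{-\delta\sigma_B}u(B)\le e^{-\delta\sigma_B}v(B)$. Adding the two estimates proves the claim.

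*Part (iii).* Since $v$ is nondecreasing, $\mathcal L^{h_x}v(x)\ge0$ implies $p(h_x)\ge\delta\rho(x)\ge\delta\rho(0)>0$. Also $p(h_x)\le M+K$. Between claims, the path below $B$ is therefore defined by inverting $\int dz/p(h_z)$, and it is bi-Lipschitz. At $B$, dividends are paid at rate $p(h_B)$, and any initial excess over $B$ is paid at once.

This strategy is admissible. The chain rule holds almost everywhere along its paths, so (A.1) applies. Since $v'=1$ on $[B,\infty)$, we have $D^v=D$.

Take $\sigma=\tau$. Ruin occurs only by a jump into $(-\infty,0)$, where $v=0$. The left-hand side of (A.1) is thus at most $e^{-\delta t}v(B)$. Letting $t\to\infty$ shows that the payoff is at least $v(x)$. ∎
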